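# Continuity and Hardness of Optimal Energy Trade-off Schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider preemptive scheduling on one processor that uses power $s^\alpha$ at speed $s$, with the objective of a quality of service measure plus $\beta$ times the energy. We study the weighted measures that charge a job, as it ages, according to a nondecreasing function $f$ of its unfinished fraction. These include integer and fractional weighted delay and their higher moments. We prove that the optimal speeds vary continuously with $\beta$ on every instance if and only if $f$ is convex. When $\alpha$ is rational, $f$ is semialgebraic, and the charge grows as a rational power (at least one) of the age, the same condition decides the complexity. There is a fully polynomial approximation scheme if $f$ is convex, and the problem is strongly NP-hard otherwise. We further prove that, for every rational $\alpha>1$, minimizing unweighted total delay plus energy is NP-hard, and verifying that a schedule is optimal is coNP-hard.**

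***Keywords*-scheduling; energy; speed scaling; homotopic optimization; complexity**

## 1. Introduction

A processor that runs faster spends more energy on each unit of work. Whoever operates it has to name an exchange rate $\beta$ between energy and service, and the scheduler then has to minimize $\mathcal Q+\beta\mathcal E$, where $\mathcal Q$ measures the quality of service and $\mathcal E$ is the energy. One would hope for two things from the best schedule. A small change in $\beta$ should change it only a little, and it should be possible to compute it. We show that both depend on how much credit a job earns for being partly done.

The known cases point in different directions. For total delay and power $s^\alpha$, [2] showed that the optimal schedule is continuous and efficiently computable when jobs have equal sizes, but that it can jump when sizes differ. Barcelo, Cole, Letsios, Nugent and Pruhs [1] recovered continuity for arbitrary sizes and weights by moving to fractional delay, which charges a job only for its unfinished fraction. Continuity is the prerequisite for *homotopic optimization*, in which one follows the optimum as $\beta$ moves. Among the questions raised in [1] are the following two. For which quality of service measures can this approach be used (Question 5)? Can one at least verify optimality in polynomial time for total integer delay (Question 4)?

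We study the first question for a class of measures given by two functions. If a fraction $y$ of a job is unfinished, then a share $f(y)$ of its value is still outstanding. Value delivered at age $u$ costs $g(u)$ times the job's weight. Integer delay has $f(y)=1$ for $y>0$, fractional delay has $f(y)=y$, and both have $g(u)=u$. Section 2 lists the mild regularity conditions that we impose on $f$ and $g$. For power $s^\alpha$ with $\alpha>1$, we prove the following.

- The optimal speeds are continuous in $\beta$ on every instance if and only if $f$ is convex (Theorem 1). The function $g$ plays no role.
- Suppose that $\alpha$ is rational, $f$ is semialgebraic, and $g(u)=u^\kappa$ for a rational $\kappa\ge1$. If $f$ is convex, there is a fully polynomial approximation scheme (FPTAS). Otherwise the problem is strongly NP-hard, and has no FPTAS unless P = NP (Theorem 2).
- For rational $\alpha$ and unit weights, minimizing total integer delay plus energy is NP-hard, as is minimizing total delay under an energy budget. Verifying that a schedule is optimal for delay plus energy is coNP-hard (Theorem 3).

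Convexity of $f$ says that work on a job has diminishing returns. Fractional delay lies exactly on the boundary. For example, with rational $r>0$, the measure $f(y)=y^r$ is continuous and tractable for $r\ge1$, and discontinuous and hard for $r<1$. Mixing any fixed positive rational amount of integer delay into fractional delay also destroys both properties. So within this class, whenever the optimum can jump, no other method gives an FPTAS either, unless P = NP. Our positive results do not bound the number of configurations along the homotopy, and our FPTAS is not itself homotopic.

Theorem 3 answers Question 4 of [1] negatively, unless P = NP. It also shows that the original problems of [2] and [3] are NP-hard for arbitrary job sizes in the model $s^\alpha$ in which they were posed. To our knowledge this was open.

The difficulty in proving hardness is that a processor with power $s^\alpha$ has no capacity limit: any block of work fits into any interval at some price. For Theorems 1 and 2 we use a stream of tiny jobs to impose a background load, which lets us set the price of work at each time. A second difficulty is that $f$ may be linear except for one small bump, so that most of each job can be cut up at no cost. We deal with this by a packing construction that isolates the widest bumps. For Theorem 3 we use the curvature of the power function itself to penalize the square of the error in a subset sum.

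### 1.1. Related Results

[3] introduced the objective of delay plus energy and solved it for unit jobs. [8] showed that even for unit jobs the optimum under an energy budget cannot in general be expressed by radicals. For fractional weighted delay plus energy, [4] gave a polynomial time algorithm for discrete speeds, and [5] treated continuous speeds. Fractional measures with a general function $g$ have been studied online [11].

For integer delay, [7] proved that the weighted budget problem is NP-hard with two speeds, and [5] proved this for unit weights. The closest work to Theorem 3 is [6], which proved that unweighted delay plus energy is NP-hard with two speeds. That result carries over to continuous speeds through a piecewise linear power function, which does not cover $s^\alpha$. From [6] we take the idea of coupling local decisions through one long job that races against a later release.

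At fixed speed, weighted delay is strongly NP-hard [9], and norms of delay are NP-hard [10]. Separating the bins of a 3-Partition instance by blocked intervals, as we do in section 4, is a classical device of such proofs.

## 2. Preliminaries

Job $j$ has a release time $r_j\ge0$, a size $p_j>0$ and a weight $w_j>0$. A schedule consists of measurable rates $s_j(t)\ge0$ that vanish before $r_j$ and satisfy $\int s_j=p_j$. Its speed is $s=\sum_j s_j$ and its energy is $\mathcal E=\int s^\alpha$, for a fixed $\alpha>1$. The unfinished fraction of job $j$ is $y_j(t)=1-\frac1{p_j}\int_0^t s_j$. As in the convex program of [1], jobs may share the processor. Theorems 2 and 3 also hold without sharing, because the schedules constructed there run one job at a time.

A *measure* is a pair $(f,g)$ of functions with the following properties.

- $f:[0,1]\to[0,1]$ is nondecreasing and left-continuous, with $f(0)=0$, $f(1)=1$, and $f(y)>0$ for $y>0$. In particular, $f$ is lower semicontinuous.
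- $g:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and unbounded, with $g(0)=0$.

The quality of service is
$$\mathcal Q=\sum_j w_j\int_0^\infty f\big(y_j(r_j+u)\big)\,dg(u),$$
and the *cost* of a schedule is $\mathcal Q+\beta\mathcal E$, where $\beta>0$. We often use that the ages in $[u,u']$ of job $j$ contribute at least
$$w_j\,f\big(y_j(r_j+u')\big)\,\big(g(u')-g(u)\big). \tag{1}$$

A measure is *homotopic* if, for every instance, one can choose an optimal schedule for each $\beta$ so that the work done by any fixed time is a continuous function of $\beta$. This requirement is deliberately weak. When it holds, we prove more.

For complexity statements we call $(\alpha,f,g)$ *tame* if $\alpha$ is rational, $g(u)=u^\kappa$ for a rational $\kappa\ge1$, and $f$ is semialgebraic over the rationals. Piecewise polynomials with rational data, with or without jumps, and rational powers are semialgebraic. The triple is fixed, and the jobs and $\beta$ form the input.

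We need one standard fact [12]. Let $G\ge0$ be semialgebraic and lower semicontinuous on $[0,1]$, with nonempty zero set $Z$. Then $Z$ is a finite union of points and closed intervals, and for some constants $c_0,d>0$,
$$G(y)\ge c_0\operatorname{dist}(y,Z)^d. \tag{2}$$
Indeed, on each side of any point, $G$ locally either vanishes or is bounded below by a multiple of a power of the distance to that point. Lower semicontinuity and compactness then give (2). In particular a tame $f$ satisfies $f(y)\ge c_0y^d$.

**Lemma 1.** *A sequence of schedules with bounded $\mathcal Q$ and $\mathcal E$ has a subsequence whose rates converge weakly in $L^\alpha$ to those of a schedule. Along it, $\mathcal Q$ and $\mathcal E$ are lower semicontinuous. In particular, an optimal schedule exists.*

*Proof:* The rates are bounded in $L^\alpha$, so a subsequence converges weakly. The norm is weakly lower semicontinuous, which handles $\mathcal E$. Each $y_j(t)$ converges, so Fatou's lemma handles $\mathcal Q$. The limit has finite $\mathcal Q$. Since $g$ is unbounded, (1) gives $y_j(t)\to0$ as $t\to\infty$, so the limit is a schedule. ■

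## 3. Characterizing Continuity

In section 3.1 we treat convex $f$. In section 3.2 we show how to impose a background load on the processor, and in section 3.3 we use such a load to make the optimum jump. Lemmas 2 and 4 together give the following theorem.

**Theorem 1.** *For every $\alpha>1$, a measure $(f,g)$ is homotopic if and only if $f$ is convex.*

### 3.1. Convex Measures

**Lemma 2.** *If $f$ is convex, then all optimal schedules for a given $\beta$ have the same speed function, and this function is continuous in $\beta$ in the $L^\alpha$ norm.*

*Proof:* Each $y_j(t)$ is affine in the rates, so $\mathcal Q$ is convex. Since $\mathcal E$ is strictly convex in $s$, the optimal $s$ is unique almost everywhere.

The optimal cost is finite and concave in $\beta$, and hence continuous. So if $\beta_i\to\beta$, the optimal schedules for the $\beta_i$ have bounded energy and form a minimizing sequence for $\beta$. By Lemma 1, every subsequence has a further subsequence converging weakly to an optimal schedule for $\beta$. Both terms of the cost are lower semicontinuous and their sum converges, so the energies converge. In $L^\alpha$, weak convergence and convergence of norms imply strong convergence. ■

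### 3.2. Imposing a Background Load

Cut time at $0=t_0<t_1<\dots<t_M$. Slot $k$ is $[t_{k-1},t_k]$. It has length $\tau_k$, and we assign it a *load* $S_k\ge0$. Let $\Lambda=\sum_kS_k\tau_k$. Given an integer $N$ and a number $\Omega$, split each slot with positive load into $N$ equal pieces. At the start of each piece, release a *load job* of size $S_k\tau_k/N$ and weight $\Omega/N$.

The next lemma says that these jobs are almost free if they are processed as they arrive, and that no reasonable schedule falls behind on them.

**Lemma 3.** *Let $C,\beta_0>0$ and $0<\eta\le\Lambda$. There are $\Omega$ and $N$ for which the following hold in any instance containing the load jobs.*

1) *Running the load jobs in release order, at rate $S_k$ in slot $k$, completes them and contributes at most $\eta$ to $\mathcal Q$.*
2) *If $\beta\ge\beta_0$, then in any schedule of cost at most $C$, the work done on load jobs by time $t_k$ is between $\sum_{i\le k}S_i\tau_i-\eta$ and $\sum_{i\le k}S_i\tau_i$.*

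*In the tame case, $\Omega$ and $N$ are polynomially bounded in $C,1/\beta_0,1/\eta,\Lambda,M$ and $t_M$.*

*Proof:* Let $\theta=\eta/(4\Lambda)$, and define $\Delta$ by $(C/\beta_0)^{1/\alpha}\Delta^{1-1/\alpha}=\eta/2$. Choose $\Omega>C/(\theta f(\theta)g(\Delta))$, and then choose $N$ with $M\Omega\,g(t_M/N)\le\eta$. In the tame case (2) gives the polynomial bounds.

For the first claim, there are at most $MN$ load jobs, and each finishes by age $t_M/N$.

The upper bound in the second claim follows from the release times. For the lower bound, suppose that the load jobs released before $t_k$ have more than $\eta$ work left at $t_k$. By Hölder's inequality, the schedule does at most $\eta/2$ work in an interval of length $\Delta$. So these jobs have more than $\eta/2$ work left at $t_k+\Delta$. Those with unfinished fraction at most $\theta$ account for at most $\eta/4$ of it. Each job has size at most $\Lambda/N$, so at least $N\theta$ jobs have unfinished fraction above $\theta$. By (1), they contribute at least $\Omega\theta f(\theta)g(\Delta)>C$, a contradiction. ■

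### 3.3. Nonconvex Measures

Under a large load, the price of a little extra work is nearly constant. A job facing a constant price stops only at points where $f$ touches its convex envelope. As the price rises, the job must therefore skip over any bump in $f$.

**Lemma 4.** *If $f$ is not convex, then $(f,g)$ is not homotopic.*

*Proof:* The graph of $f$ rises above one of its chords. By left-continuity, there are $0<c_1<c_2<1$ and $\gamma>0$ such that it is at least $\gamma$ above this chord on all of $[c_1,c_2]$. Let $h_\pi(y)=f(y)+\pi(1-y)$. Comparing with the endpoints of the chord gives, for every $\pi$,
$$h_\pi(y)\ge\min h_\pi+\gamma\qquad\text{for } y\in[c_1,c_2]. \tag{3}$$
Let $\pi_1=f(c_1)/2$ and $\pi_2=2/(1-c_2)$. Choose $\eta<c_2-c_1$ with $(3+\pi_2)\eta<\min\{\gamma,\pi_1\}$.

The instance has a single slot $[0,1]$ with load $S$. It has one further job $J$, of size 1 and weight $1/g(1)$, released at time 0. Write $\pi=\alpha\beta S^{\alpha-1}$, and let $\beta$ vary so that $\pi$ ranges over $[\pi_1,\pi_2]$.

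We first bound the optimum from above. Fix $y'\in[0,1]$, and run the load jobs at rate $S$. Process $1-y'$ of $J$ uniformly during $[0,\tau]$, and the rest uniformly during $[1,1+\tau]$. For small enough $\tau$, independent of $y'$, job $J$ contributes at most $f(y')+\eta$. The energy satisfies
$$\beta\mathcal E\le\beta S^\alpha+\pi\Big(1+\frac1{\tau S}\Big)^{\alpha-1}(1-y')+\frac{\pi\tau^{1-\alpha}}{\alpha S^{\alpha-1}}.$$
For large enough $S\ge1$, this is at most $\beta S^\alpha+\pi(1-y')+\eta$ throughout the range of $\pi$. Fix such $\tau$ and $S$. Choose the load jobs by Lemma 3, with $C=\pi_2S/\alpha+1+3\eta$ and with $\beta_0$ corresponding to $\pi_1$. The optimal cost is then at most $\beta S^\alpha+\min h_\pi+3\eta\le C$.

Now take an optimal schedule. Let $y=y_J(1)$, and let $W$ be the total work done by time 1. By Lemma 3,
$$S+1-y-\eta\le W\le S+1-y. \tag{4}$$
We have $\mathcal E\ge W^\alpha\ge S^\alpha+\alpha S^{\alpha-1}(W-S)$, and $\mathcal Q\ge f(y)$ by (1). Comparing with the upper bound gives
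$$h_\pi(y)\le\min h_\pi+(3+\pi_2)\eta.$$
By (3), $y$ is never in $[c_1,c_2]$. At $\pi=\pi_1$ we get $f(y)<h_\pi(0)+\pi_1=f(c_1)$, so $y<c_1$. At $\pi=\pi_2$ we get $\pi_2(1-y)<h_\pi(1)+1=2$, so $y>c_2$.

By (4), $W$ therefore avoids the nonempty interval $[S+1-c_2,\;S+1-c_1-\eta]$. It lies above this interval at $\pi_1$ and below it at $\pi_2$. No choice of optimal schedules makes $W$ continuous. ■

## 4. Characterizing Tractability

In this section we show that convexity also decides the complexity. Section 4.1 gives the approximation scheme. Section 4.2 extracts a hard packing problem from any nonconvex $f$, and section 4.3 embeds it in a scheduling instance.

**Theorem 2.** *Let $(\alpha,f,g)$ be tame. If $f$ is convex, then minimizing $\mathcal Q+\beta\mathcal E$ has an FPTAS. Otherwise it is NP-hard to approximate the optimal cost within a factor $1+1/\mathrm{poly}(n)$ on $n$ jobs, even if $\beta=1$ and all input numbers are ratios of polynomially bounded integers.*

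### 4.1. An Approximation Scheme

We solve a time-indexed convex program on a geometric grid.

**Lemma 5.** *If $(\alpha,f,g)$ is tame and $f$ is convex, then a schedule of cost $(1+O(\epsilon))\mathrm{OPT}$ can be found in time polynomial in the input length and $1/\epsilon$.*

*Proof:* Running each job during the unit of time after its release gives an upper bound $U$ on OPT. A lower bound is $L=\min\{w_1f(1/2),\,\beta(p_1/2)^\alpha\}$, because at age 1 the first job is either at least half unfinished or at least half done. Both $\log U$ and $\log(1/L)$ are polynomially bounded.

By (1), an optimal schedule has $f(y_j)\le U/(w_jg(H))$ at age $H$. By (2), there is an $H\ge1$ of polynomial bit length for which at most $\epsilon(L/\beta)^{1/\alpha}$ work is left at time $T=\max_jr_j+H$. Move this work uniformly into $[T-1,T]$. This does not increase $\mathcal Q$, and it increases $\mathcal E^{1/\alpha}$ by at most $\epsilon(L/\beta)^{1/\alpha}$. So some schedule of cost $(1+O(\epsilon))\mathrm{OPT}$ ends by $T$.

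Choose $u_0$ with $g(u_0)\sum_jw_j\le\epsilon L$. Cut $[0,T]$ at all points $r_j$ and $r_j+u_0(1+\epsilon)^i$ with $i\ge0$. This gives polynomially many slots. Take variables $y_{jk}$ that are nonincreasing in $k$, equal to 1 when $t_k\le r_j$, and equal to 0 when $t_k=T$. Minimize
$$\sum_jw_j\sum_{k:\,t_{k-1}\ge r_j}f(y_{j,k-1})\big(g(t_k-r_j)-g(t_{k-1}-r_j)\big)+\beta\sum_k\tau_k^{1-\alpha}\Big(\sum_jp_j(y_{j,k-1}-y_{jk})\Big)^\alpha.$$
This is a convex function on a product of simplices, and it can be evaluated to any precision in polynomial time. The ellipsoid method minimizes it to within $\epsilon L$ [13]. Running at constant speed in each slot turns a solution into a schedule of no greater cost.

Conversely, substitute the values $y_j(t_k)$ of a schedule that ends by $T$. The second term is at most $\beta\mathcal E$ by Jensen's inequality. The slot containing an age $u\ge u_0$ of job $j$ starts at age at least $u/(1+\epsilon)$. So the first term is at most $\epsilon L+(1+\epsilon)^\kappa\mathcal Q$. ■

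### 4.2. A Packing Problem

From now on $f$ is tame and not convex. Choose a rational $c$ at which $f$ is above one of its chords, and take a chord over $c$ that is lowest at $c$. It exists by lower semicontinuity, and its line $my+q$ lies nowhere above $f$. The numbers $m\ge0$ and $q$ are algebraic. Let
$$G(y)=f(y)-my-q\ge0,\qquad Z=\{y:G(y)=0\}.$$
The set $Z$ has points on both sides of $c$ but does not contain $c$. Think of $Z$ as the set of fractions at which a job can be interrupted without penalty.

A *gap* is a bounded component of $\mathbb R\setminus Z$. Let $\omega$ be the largest length of a gap. Call the gaps of this length *long*, and let $\nu$ be their number. Choose algebraic points of $Z$,
$$\max Z=\zeta_0>\zeta_1>\dots>\zeta_R=\min Z,$$
so that each *step* $(\zeta_r,\zeta_{r-1})$ is either a long gap or shorter than $\omega$. Fix $\mu\in(0,1/5]$ so that the shorter steps have length at most $(1-2\mu)\omega$. Mark one of the long gaps. All of these are constants that depend only on $f$.

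We reduce from 3-Partition [14]. The input consists of polynomially bounded positive integers $a_1,\dots,a_n$ with sum $A=nB/3$, where $B$ is an integer. The question is whether they can be split into triples of sum $B$. By adding the same integer to each $a_j$, we may assume that $a_{\min}\ge(1-\mu)a_{\max}$. Then $2a_{\min}>a_{\max}$ and $4a_{\min}>B$.

We form the following sequence of bins.

- First comes one bin of capacity $(1-\zeta_0)A$.
- Next come the bins for the steps $r=1,\dots,R$, in order. The marked step gets $n/3$ bins of capacity $\omega B$. Every other step gets $n$ bins, of capacities $(\zeta_{r-1}-\zeta_r)a_j$ for $j=1,\dots,n$.
- Last comes one bin of capacity $\zeta_RA$.

Number the bins $0,\dots,K$, and call their capacities $b_k$. These sum to $A$. Let $x_k=A-\sum_{i\le k}b_i$, so that $x_0=\zeta_0A$ and $x_{K-1}=\zeta_RA$.

A *plan* is an array $y_{jk}\in[0,1]$, for $1\le j\le n$ and $0\le k<K$, that is nonincreasing in $k$. It records the fraction of item $j$ left after bin $k$. Let $\delta=\mu\omega/(5A)$.

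**Lemma 6.** *If a 3-partition exists, then some plan has $y_{jk}\in Z$ and $\sum_ja_jy_{jk}=x_k$ for all $j,k$. Conversely, if some plan has $\operatorname{dist}(y_{jk},Z)\le\delta$ and $|\sum_ja_jy_{jk}-x_k|\le\delta$ for all $j,k$, then a 3-partition exists.*

*Proof:* Given a 3-partition, bring all items to $\zeta_0$ in bin 0. In step $r$, move the items from $\zeta_{r-1}$ to $\zeta_r$. Move one triple per bin in the marked step, and one item per bin in the others.

For the converse, round each entry to the nearest point of $Z$, breaking ties downward. Rounding is monotone, so we still have a plan. Its sums are within $(A+1)\delta\le2\mu\omega/5$ of the $x_k$.

Every $y_{j0}$ is at most $\zeta_0$ and $x_0=\zeta_0A$, so every $y_{j0}$ exceeds $\zeta_0-\omega$. Since $y_{j0}\in Z$, it lies above all long gaps. In the same way, every $y_{j,K-1}$ lies below all long gaps. No entry is inside a gap. So for each item $j$ and each long gap, there is a bin $k\in\{1,\dots,K-1\}$ in which $j$ passes over the whole gap. Call this a *crossing* of size $a_j$.

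A crossing of size $a_j$ contributes $\omega a_j$ to $\sum_ia_i(y_{i,k-1}-y_{ik})$. Hence the crossings in bin $k$ have total size at most $b_k/\omega+4\mu/5$. Sizes are integers, so there are three cases.

- A bin of a short step holds no crossing, since $(1-2\mu)a_{\max}+4\mu/5<a_{\min}$.
- A bin of capacity $\omega a_i$ in an unmarked long step holds total size at most $a_i$, and thus at most one crossing.
- A bin of the marked step holds total size at most $B$, and thus at most three crossings.

These bounds add up to $(\nu-1)A+A$, which is the total size of all crossings. So each bound is tight. The unmarked long steps therefore hold exactly $\nu-1$ copies of the multiset $\{a_1,\dots,a_n\}$, and the marked step holds the remaining copy. Each of its $n/3$ bins then holds three crossings of total size $B$. ■

### 4.3. The Reduction

We separate the bins by *walls*, which are slots of load 1. The items get weights so small that energy dominates the cost, which keeps the speed close to 1. The bins then act as if they had fixed capacities, and each wall charges the items for their unfinished fractions.

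Take $c_0,d$ from (2) applied to $G$, and let
$$\xi=\min\{1,c_0\delta^d\},\qquad\Gamma=(K+1)^\kappa,\qquad\delta_1=\min\Big\{\delta,\frac{\xi}{8(m+1)\Gamma}\Big\}.$$
For $v\ge-1$, let $\psi(v)=(1+v)^\alpha-1-\alpha v$. This function is convex, and it is at least a positive constant times $\min\{v^2,|v|\}$. Choose polynomially bounded positive integers $1/\sigma$, $1/\epsilon$, $1/\eta$ and $H$, in this order, such that:

- $\sigma\le\xi/(16\kappa\Gamma A^2)$;
- $\psi(v)\le2\epsilon\Gamma A$ implies $|v|\le\sigma\delta_1/(2(K+2))$;
- $\eta\le\sigma\delta_1/(2(K+2))$ and $\eta\le\epsilon\xi/(8\alpha(K+3))$;
- $\epsilon Hf(\eta)\ge\alpha$, which is possible by (2).

The slots are bin 0, wall 0, bin 1, wall 1, and so on, up to bin $K$ and wall $K$. Bin $k$ has load 0, and its length is the least multiple of $\eta$ exceeding $\sigma b_k$. Walls $0,\dots,K-1$ have length 1. Wall $K$ has length $H$ and ends at time $T$. The bins have total length at most $\sigma A+(K+1)\eta\le2\sigma A\le1$, so wall $K$ starts by time $K+1$.

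Item $j$ is a job of size $\sigma a_j$ and weight $\epsilon a_j$, released at time 0. For $k<K$, let $\gamma_k$ be the increase of $g$ over wall $k$. Then $\gamma_k\ge1$ and $\sum_k\gamma_k\le\Gamma$. Put
$$\Phi=\sum_{k<K}\gamma_k(mx_k+qA).$$
Since $my+q\le f(y)\le1$, we have $\Phi\le\Gamma A$. Set $\beta=1$, and add load jobs by Lemma 3 with $\beta_0=1$ and $C=T+\epsilon(\Phi+\xi/2)$.

**Lemma 7.** *If a 3-partition exists, then $\mathrm{OPT}\le T+\epsilon(\Phi+\xi/4)$. If $\mathrm{OPT}\le T+\epsilon(\Phi+\xi/2)$, then a 3-partition exists.*

*Proof:* Given a 3-partition, follow the plan of Lemma 6 in the bins, finish the items in bin $K$, and run the load jobs in the walls. The speed is at most 1, so the energy is at most $T$. During the walls the items contribute exactly $\epsilon\Phi$. During the bins $g'\le\kappa\Gamma$, so the items contribute at most $\epsilon A\cdot\kappa\Gamma\cdot2\sigma A\le\epsilon\xi/8$. The load jobs contribute at most $\eta\le\epsilon\xi/8$.

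For the converse, take a schedule of cost at most $C$. Let $y_{jk}$ be the unfinished fraction of item $j$ at the end of wall $k$. Let $W$ be the work done by time $T$, and let $\mathcal D=\int_0^T\psi(s(t)-1)\,dt\ge0$. Then
$$\mathcal E\ge T+\alpha(W-T)+\mathcal D.$$
By Lemma 3 and the choice of the bin lengths,
$$W-T\ge-(K+2)\eta-\sigma\sum_ja_jy_{jK}.$$

The last wall ensures that leaving work until after $T$ does not pay. By (1), it contributes at least $\epsilon H\sum_ja_jf(y_{jK})$. By the choice of $H$, we have $\epsilon Hf(y)-\alpha\sigma y\ge-\alpha\sigma\eta$ for all $y$, as one sees by treating $y\ge\eta$ and $y<\eta$ separately. Applying (1) to the other walls, the cost is at least
$$T+\mathcal D+\epsilon\sum_{k<K}\gamma_k\sum_ja_jf(y_{jk})-\alpha(K+3)\eta.$$
Therefore
$$\mathcal D+\epsilon\sum_{k<K}\gamma_k\sum_ja_jf(y_{jk})\le\epsilon\Big(\Phi+\frac{5\xi}8\Big). \tag{5}$$

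In particular $\mathcal D\le2\epsilon\Gamma A$. Fix $k<K$. Let wall $k$ end at time $t\in[1,K+1]$, and let $X$ be the work done by then. Jensen's inequality gives $t\,\psi(X/t-1)\le\mathcal D$, so $|X-t|\le\sigma\delta_1/2$ by the choice of $\epsilon$. By Lemma 3 and the bin lengths, $X-t$ differs from $\sigma(x_k-\sum_ja_jy_{jk})$ by at most $(K+2)\eta\le\sigma\delta_1/2$. Hence
$$\Big|\sum_ja_jy_{jk}-x_k\Big|\le\delta_1\le\delta.$$

Now substitute $f(y)=my+q+G(y)$ in (5). The linear part sums to at least $\Phi-m\Gamma\delta_1\ge\Phi-\xi/8$. So $\sum_{k<K}\sum_jG(y_{jk})\le3\xi/4$. By (2), every $y_{jk}$ with $k<K$ is within $\delta$ of $Z$, and Lemma 6 gives a 3-partition. ■

The instance has polynomial size, and its numbers are ratios of polynomially bounded integers. The two thresholds in Lemma 7 are polynomially bounded, can be computed to any precision, and differ by the inverse polynomial $\epsilon\xi/4$. Together with Lemma 5, this proves Theorem 2.

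## 5. Total Delay

The reduction in section 4 depends on weights. In this section all weights are 1 and $\mathcal Q$ is total integer delay. At fixed speed this problem is solved by Shortest Remaining Processing Time (SRPT) [15], so any hardness must come from the choice of speeds.

**Theorem 3.** *Fix a rational $\alpha>1$, and let all weights be 1.*

1) *Deciding whether total delay plus $\beta$ times energy can be at most a given rational number is NP-hard. So is the corresponding problem for total delay under an energy budget.*
2) *Deciding whether a given schedule minimizes total delay plus $\beta$ times energy is coNP-hard. Here the schedule is specified exactly, by algebraic numbers of degree bounded in terms of $\alpha$. Deciding whether a given completion order is that of an optimal schedule is also coNP-hard.*

### 5.1. The Instance

Let $\beta=1/(\alpha-1)$ and $\varphi(\lambda)=\frac{\alpha}{\alpha-1}\lambda^{1-1/\alpha}$. A job of size $p$ run at constant speed for time $t$ uses energy $p^\alpha t^{1-\alpha}$. For $\lambda>0$,
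$$\lambda t+\beta p^\alpha t^{1-\alpha}\ge p\,\varphi(\lambda),\qquad\text{with equality at } t=p\,\varphi'(\lambda)=p\lambda^{-1/\alpha}. \tag{6}$$
So $\varphi(\lambda)$ is the cost of a unit of work when time has price $\lambda$. On $[1,4]$ we have $\frac14\le\varphi'\le1$ and $\frac1{16\alpha}\le-\varphi''\le\frac1\alpha$.

We reduce from Subset Sum [14], with positive integers $a_1,\dots,a_{n-1}$ and target $b>0$. By scaling, assume that all of them are multiples of 5. Add the number $a_n=b+1$, and let $A=\sum_{i\le n}a_i$. For $I\subseteq\{1,\dots,n\}$, write $z(I)=\sum_{i\in I}a_i$. Then $z(I)=b$ exactly when $I$ solves the original instance, and $z(I)=b+1$ only for $I=\{n\}$. In all other cases $|z(I)-b|\ge5$.

Let $N=2n+2$ and $\ell=20nNA$. The parameters $\rho\in(0,1)$ and $D\ge10nA$ are fixed in section 5.3. There are $N$ jobs:

- for each $i$, a job $U_i$ of size $4A+a_i$, released at time $10A(i-1)$;
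- for each $i$, a job $V_i$ of size $4A$, released $\rho a_i$ after $U_i$;
- a job $L$ of size $\ell$, released at time 0;
- a job $L'$ of size $2N\ell$, released at time $D$.

Each pair offers a choice, namely whether $V_i$ preempts $U_i$. The two options will cost the same but take different amounts of time, and $L$ will want to finish exactly when $L'$ arrives.

### 5.2. The Cost of a Completion Order

The *order of $I$* completes the pairs in index order, then $L$, then $L'$, with $U_i$ before $V_i$ exactly when $i\in I$. For $0\le z\le A$, define
$$\Theta(z,\lambda)=\ell\varphi(\lambda)+(4nA+A-z)\varphi(\lambda+1)+(4nA+z)\varphi(\lambda+2)-\rho z-(\lambda-1)D+2N\ell\varphi(1),$$
and let $\Psi(z)=\max_{1\le\lambda\le2}\Theta(z,\lambda)$.

**Lemma 8.** *Some optimal schedule completes the jobs in the order of some set $I$. The least cost of a schedule with the order of $I$ is $\Psi(z(I))$.*

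*Proof:* Define the processing time of job $j$ as $t_j=\int s_j/s$. By Jensen's inequality, $\mathcal E\ge\sum_jp_j^\alpha t_j^{1-\alpha}$, with equality if each job runs at constant speed. The shares $s_j/s$ form a unit speed schedule of jobs with lengths $t_j$, with the same completion times. So some optimal schedule runs each job at constant speed and follows SRPT with respect to the $t_j$.

In this schedule, lengthening job $j$ by $x$ and postponing everything after its completion adds at most $Nx$ to the delay. Shortening it by $x$ saves at least $x$. The derivative of $\beta\mathcal E$ with respect to $t_j$ is $-(p_j/t_j)^\alpha$. Hence $1\le(p_j/t_j)^\alpha\le N$, and so $p_j/N\le t_j\le p_j$.

It follows that $L$ has remaining time at least $10nA$ throughout $[0,10nA]$, while each job of a pair needs at most $5A$. So SRPT finishes each pair before the next one arrives. Also $t_{L'}\ge2\ell>t_L$, so $L'$ finishes last. This proves the first claim.

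Now take any schedule with the order of $I$. Let $T$ be the sum of the processing times of all jobs except $L'$.

- If $i\in I$, pair $i$ has delay at least $2t_{U_i}+t_{V_i}-\rho a_i$.
- If $i\notin I$, it has delay at least $t_{U_i}+2t_{V_i}$.
- Jobs $L$ and $L'$ together have delay at least $T+\max\{T-D,0\}+t_{L'}$. For every $\lambda\in[1,2]$, this is at least $\lambda T-(\lambda-1)D+t_{L'}$.

In the sum of these bounds, the coefficient of $t_L$ is $\lambda$ and that of $t_{L'}$ is 1. In each pair, the job that finishes first has coefficient $\lambda+2$, and the other has coefficient $\lambda+1$. By (6), the cost is at least $\Theta(z(I),\lambda)$.

For the matching schedule $S_I$, let $\lambda$ maximize $\Theta(z(I),\cdot)$, and give each job the processing time that makes (6) tight for its coefficient. Run the pairs as early as possible, letting $V_i$ preempt $U_i$ exactly when $i\notin I$. Run $L$ in the remaining time, and run $L'$ last. We have $t_{U_i}>A>\rho a_i$, each pair ends before the next begins, and $t_L>10nA$. So the delay bounds for the pairs are tight, and $L$ finishes at $T$.

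Finally, $T-D=\partial_\lambda\Theta(z(I),\lambda)$. This is zero if $1<\lambda<2$, nonpositive if $\lambda=1$, and nonnegative if $\lambda=2$. In each case $T+\max\{T-D,0\}=\lambda T-(\lambda-1)D$. So $S_I$ costs $\Psi(z(I))$. ■

### 5.3. Penalizing the Error in the Sum

We tune $\rho$ so that the two options of every pair tie at $\lambda=3/2$. We tune $D$ so that $L$ then finishes at time $D$ when $z=b$. That is, let
$$\rho^*=\varphi(\tfrac72)-\varphi(\tfrac52),\qquad D^*=\ell\varphi'(\tfrac32)+(4nA+A-b)\varphi'(\tfrac52)+(4nA+b)\varphi'(\tfrac72).$$
Then $0<\rho^*<1$ and $D^*>2\ell/3$. Let $\Theta_0$ be the value of $\Theta(b,3/2)$ for these parameters, and set
$$\chi=\varphi'(\tfrac52)-\varphi'(\tfrac72),\qquad M=\ell+8nA+A,\qquad\gamma=\frac{\alpha\chi^2}{2M}.$$
Choose rationals $\rho\in(0,1)$ and $D$ with $|\rho-\rho^*|\le\gamma/(10A)$ and $|D-D^*|\le\gamma/10$. They have polynomial bit length and can be computed in polynomial time.

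**Lemma 9.** *For $0\le z\le A$,*
$$\gamma(z-b)^2-\frac\gamma5\;\le\;\Psi(z)-\Theta_0\;\le\;16\gamma(z-b)^2+\frac\gamma5.$$

*Proof:* Rounding changes $\Theta$ by at most $\gamma/5$, so consider the exact parameters $\rho^*$ and $D^*$. For these, $\Theta(z,3/2)=\Theta_0$ and $\partial_\lambda\Theta(z,3/2)=-\chi(z-b)$. Also $M/(16\alpha)\le-\partial_\lambda^2\Theta\le M/\alpha$ on $[1,2]$. Hence, for $|x|\le1/2$,
$$-\chi(z-b)x-\frac{Mx^2}{2\alpha}\;\le\;\Theta\big(z,\tfrac32+x\big)-\Theta_0\;\le\;-\chi(z-b)x-\frac{Mx^2}{32\alpha}.$$
The right side is at most $16\gamma(z-b)^2$. The left side equals $\gamma(z-b)^2$ at $x=-\alpha\chi(z-b)/M$. This $x$ is admissible, because $0<\alpha\chi<1/2$ and $|z-b|\le M$. ■

*Proof of Theorem 3:* By Lemmas 8 and 9, the cost of $S_I$ minus $\Theta_0$ is:

- at most $\gamma/5$ if $I$ solves the Subset Sum instance;
- between $4\gamma/5$ and $17\gamma$ if $I=\{n\}$;
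- at least $24\gamma$ for every other $I$.

So a rational threshold within $\gamma/10$ of $\Theta_0+\gamma/2$ separates the yes instances from the no instances.

For the budget problem, observe that the energy of $S_I$ depends only on $z(I)$. Let $E_b$ be its value for $z=b$. Take a rational budget between $E_b$ and $E_b+\gamma/(10\beta)$. In a yes instance, delay $\Psi(b)-\beta E_b$ is achievable within the budget. In a no instance, every schedule within the budget has delay larger than this by at least $\gamma/2$.

For the second part, the three cases above show that $S_{\{n\}}$ is optimal exactly when the Subset Sum instance has no solution. By Lemma 8, the same holds for the completion order of $\{n\}$. It remains to write $S_{\{n\}}$ down. Its value of $\lambda$ is 1, 2, or the unique root in $(1,2)$ of $\partial_\lambda\Theta(b+1,\lambda)=0$. This equation is linear, with rational coefficients, in $\lambda^{-1/\alpha}$, $(\lambda+1)^{-1/\alpha}$ and $(\lambda+2)^{-1/\alpha}$. It is therefore a polynomial system in a fixed number of variables, with degrees depending only on $\alpha$. So all speeds and times of $S_{\{n\}}$ lie in a number field of bounded degree, and can be computed exactly in polynomial time. ■

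## 6. Open Questions

**Question 1:** *Does convexity still decide the complexity when all weights are 1?* Theorem 3 gives hardness for integer delay. For other nonconvex $f$, our reduction needs weights in order to give items of different sizes the same density.

**Question 2:** *Which measures that are not sums over jobs are homotopic?* Theorem 1 does not cover maximum weighted delay, for example. For such measures, continuity and tractability need not coincide.

**Question 3:** *Can the convex case be solved in time polynomial in $\log(1/\epsilon)$ for every tame measure?* The grid in Lemma 5 has size polynomial in $1/\epsilon$. A faster algorithm would probably need an analogue of the hypopower functions of [1] for jobs that share the processor.
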